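# The Complexity of Two-Sided Utility Constraints in Finite-State Sequential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that should keep a human opponent engaged can be asked to hold the human's expected utility between two thresholds. If the game is given as a tree, a linear program decides whether this is possible. We study turn-based stochastic games with public moves that are given by their *graph of positions*, against a human who may play arbitrarily. With one threshold, the problem takes polynomial time on acyclic graphs and for any fixed discount factor. We prove that with two thresholds it is PSPACE-complete on acyclic graphs and EXPTIME-hard with discount factor 1/2. Hardness on acyclic graphs persists when the human's move probabilities are known to lie in arbitrarily narrow intervals. The hard instances have margins that are at least exponentially small. On the positive side, an agent facing an arbitrary human needs only a ladder of difficulty levels, each a different positional strategy. This places the discounted problem in EXPSPACE, and its version with tolerance $2^{-b}$, with $b$ in binary, is EXPTIME-complete. The bounds on the exact problem also hold for turn-based stochastic games with two objectives, and for zero-sum ones with a single private bit.

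## 1 Introduction

Game-playing programs are now strong enough that playing against them can be pointless for a person. Bernasconi-de-Luca *et al.* [2021] proposed a remedy: the agent exploits the human only as long as the human's expected utility stays in an interval $[\alpha,\beta]$. Their algorithm rests on the set of agent's strategies that respect both thresholds against every human strategy in a confidence region. They describe this set by linear inequalities whose number is linear in the size of the game tree, and they leave scalability to real games as an open direction.

Real games are rarely given as trees. Many histories lead to the same position, and solvers work on the graph of positions, which can be exponentially smaller. With a single threshold this costs nothing, since dynamic programming applies. With two thresholds and a known positional human strategy it also costs nothing, since the problem is a constrained Markov decision process (MDP). One may therefore hope that the two-sided constraint against an unknown human is tractable on the graph too.

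We show that it is not, even when all moves are public.

**Original contributions.** We consider turn-based stochastic games that are either acyclic or discounted, with randomized history-dependent strategies. Our main results are lower bounds.

- On acyclic graphs, deciding whether both thresholds can be met against every human is PSPACE-complete. The problem stays PSPACE-hard for arbitrarily narrow confidence intervals, and so does telling whether the agent's best constrained utility is 0 or 1.
- With discount factor 1/2 the problem is EXPTIME-hard. Hence it has no polynomial-time algorithm, unconditionally.

These reductions use very small margins. Some such restriction is necessary: on acyclic graphs with terminal utilities in $[0,1]$, tolerance $\epsilon$ can be met in time polynomial in $1/\epsilon$. We show that a polynomial dependence on $1/\epsilon$ is unavoidable under the exponential time hypothesis (ETH).

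For the upper bounds, we prove that the trade-off curve between the two thresholds has at most as many vertices as the agent has positional strategies. This bound is attained. It yields an exponential-space exact algorithm for discounted games, and an exponential-time algorithm for exponentially many bits of precision, which matches the lower bound. We do not close the gap between EXPTIME and EXPSPACE for the exact discounted problem. Proofs are in Appendices A, B, and C.

**Related works.** Bernasconi-de-Luca *et al.* [2021] and Bernasconi *et al.* [2022] study learning under utility constraints on trees. We study the planning problem that such a learner must solve in each round.

Two thresholds are two objectives. Chen *et al.* [2012] characterize the case $\alpha=\beta$ in stopping games. Chen *et al.* [2013] give Bellman equations for multi-objective stochastic games. They prove PSPACE-hardness when the number of objectives is part of the input, as do Hahn *et al.* [2017] for interval MDPs. Kitamura *et al.* [2026] prove NP-hardness of feasibility in robust constrained MDPs. Ashok *et al.* [2020] approximate Pareto frontiers of reachability games.

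The closest work is by Brenguier and Forejt [2016]. They prove that stopping games with two objectives have Pareto curves with finitely many vertices, and deduce decidability, without bounding the number of vertices or the running time. We know of no earlier lower bound for two objectives and randomized strategies beyond those for one objective.

Several of our tools are borrowed. Convexification over beliefs is due to Aumann and Maschler [1995]. Balaji *et al.* [2019] simulate exponential-time computations by value iteration with a horizon written in binary. Our encoding of stacks follows Siegelmann and Sontag [1995], and our polygonal parabolas resemble those of Yarotsky [2017]. The new ingredient of the reductions is a way to move data along the trade-off curve (Lemma 4).

## 2 Preliminaries

**Finite-state games.** A game $G$ has a finite set $S$ of positions and an initial position $s_0$. Each position is terminal or belongs to the agent $i$, the human $j$, or chance. A non-terminal position $s$ has a nonempty set $A(s)$ of successors, and chance moves from $s$ to $t$ with probability $P(s,t)$. A play $s_0,s_1,\dots$ stops at a terminal position and gives the human $\sum_n\lambda^n u_j(s_n)$.

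The game is *acyclic* if it has no directed cycle and $\lambda=1$. It is *discounted* if $0<\lambda<1$. Every game below is of one of these two kinds. All numbers are rational, and $|G|$ is the input length, thresholds included.

Strategies $x$ of the agent and $y$ of the human map histories to distributions over successors. The human's expected utility is $u_j(x,y)$. A *positional* strategy fixes one successor at each of the agent's positions. The set $\Pi$ of these strategies has size at most $2^{|G|}$.

**Two objectives.** More generally, give each position a reward $g_s\in\mathbb Q^2$. The *guarantee* of $x$ from $s$ is the vector
$$v_s(x)[a]:=\inf_y\ \mathbb E^{x,y}_s\Big[\sum_n\lambda^n g_{s_n}[a]\Big],\qquad a=1,2 .$$
A vector $z$ is *achievable* from $s$ if $z\le v_s(x)$ for some $x$.

We identify $z$ with the affine function $z(p):=p\,z[1]+(1-p)\,z[2]$ on $[0,1]$. The coordinatewise order then becomes the pointwise order. The number $\sup_x v_s(x)(p)$ is the agent's maximin value in a zero-sum game with one private bit. The bit selects the first objective with probability $p$, and only the human sees it.

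**Additional notation.** For continuous $f$ on a compact interval, $\operatorname{vex} f$ is its largest convex minorant. It is continuous, equals $f$ at the endpoints, and is affine on each component of $\{\operatorname{vex} f<f\}$. A line *supports* $F$ at $p$ if it lies below $F$ and equals $F$ at $p$.

For a tuple $F=(F_s)$ of continuous convex functions on $[0,1]$, define
$$
(\mathcal TF)_s:=g_s+\lambda\cdot
\begin{cases}
0 & s\text{ terminal},\\
\max_{t\in A(s)}F_t & s\text{ of the agent},\\
\sum_{t}P(s,t)F_t & s\text{ of chance},\\
\operatorname{vex}\min_{t\in A(s)}F_t & s\text{ of the human}.
\end{cases}\tag{1}
$$
The operator $\mathcal T$ is $\lambda$-Lipschitz in the supremum norm. By contraction or backward induction, it has a unique fixed point $H$. The same two arguments give the following principle:

> **(C)** If numbers $e_s\ge0$ vanish at terminal positions and satisfy $e_s\le\lambda\max_{t\in A(s)}e_t$ elsewhere, then they all vanish.

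## 3 Keeping an opponent's utility between two thresholds

**Definition 1** (Utility-constrained strategy set). *For $\alpha\le\beta$, let*
$$\mathcal X(\alpha,\beta):=\{x:\ \alpha\le u_j(x,y)\le\beta\ \text{ for every } y\}.$$

This is the set of Bernasconi-de-Luca *et al.* [2021, Section 4.2] when the confidence region contains all human strategies. It is the relevant set before any data is collected, and at all times if the human may change behavior freely. Narrow regions are treated in Theorem 5.

The problem ENGAGE asks whether $\mathcal X(\alpha,\beta)\neq\emptyset$. An algorithm solves it *with tolerance $\epsilon=2^{-b}$* if it accepts whenever $\mathcal X(\alpha,\beta)\ne\emptyset$ and rejects whenever $\mathcal X(\alpha-\epsilon,\beta+\epsilon)=\emptyset$.

With $g_s=(u_j(s),-u_j(s))$, ENGAGE asks whether $z=(\alpha,-\beta)$ is achievable. We call $\min_p\,(H_{s_0}(p)-z(p))$ the *margin* of the instance. By Theorem 1 below, $\mathcal X(\alpha-\epsilon,\beta+\epsilon)$ is nonempty exactly when the margin is at least $-\epsilon$.

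A single threshold involves only an endpoint of $[0,1]$, where $\operatorname{vex}$ has no effect. Equation (1) is then an ordinary zero-sum Bellman equation. It is solvable in polynomial time on acyclic graphs, and for fixed $\lambda<1$ [Hansen *et al.*, 2013].

**Overview of our results.** Section 4 proves the upper bounds in the following table, and Section 5 proves the lower bounds.

| Games | One threshold | Two thresholds, exact | Two thresholds, tolerance $\epsilon=2^{-b}$ |
|---|---|---|---|
| Acyclic | P | PSPACE-complete | For terminal utilities in $[0,1]$: polynomial in $1/\epsilon$, and not $\epsilon^{-o(1)}$ under ETH |
| Discounted | P for fixed $\lambda$ | EXPTIME-hard, in EXPSPACE | EXPTIME-complete for $b$ in binary |

## 4 How to meet both thresholds

The arguments of this section apply to any two objectives.

### 4.1 Bounding the number of difficulty levels

A *ladder strategy* consists of distinct positional strategies $\pi_1,\dots,\pi_N$ and a current level $k$, at which it plays $\pi_k$. The level is drawn at the start and redrawn only after a move of the human. Each draw is supported on two consecutive levels, and a redraw depends only on the old level and on that move. By Kuhn's theorem, this is equivalent to a strategy in the sense of Section 2.

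To show that ladders suffice, we measure how far a convex function rises above a tangent. For $0<p<q\le1$ and $F$ differentiable at $p$, let
$$R(F):=F(q)-F(p)-F'(p)(q-p)\ \ge 0 .$$
The human's operator cannot increase this quantity.

**Lemma 1.** *Let $B_1,\dots,B_m$ be continuous and convex, and let $F=\operatorname{vex}\min_t B_t$. If all these functions are differentiable at $p$, then $R(F)\le\max_t R(B_t)$.*

Curvature can thus arise only when the agent changes its best move, which leads to the following theorem.

**Theorem 1.** *In an acyclic or discounted game, $[0,1]$ splits into $N\le|\Pi|$ intervals on each of which every $H_s$ is affine. A vector $z$ is achievable from $s$ if and only if $z\le H_s$, and then a ladder strategy with $N$ levels achieves it. For every $m\ge1$, there is an acyclic game with $|\Pi|=2^m$ in which $H_{s_0}$ has $2^m$ affine pieces.*

The affine pieces of $H_s$ are the vertices of the trade-off curve. For the utility constraint, each level promises the human an interval of utilities at each position. Both ends of this interval are nondecreasing in the level, so the levels are ordered by difficulty.

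### 4.2 Computing the feasible thresholds

The iterates of $\mathcal T$ can have unboundedly many pieces even when $H$ has few [Brenguier and Forejt, 2016]. Algorithm 1 avoids this by discarding detail at a scale tied to the current error.

**Algorithm 1** (Value iteration with compression, for $\lambda<1$).

1. Set $F_s\leftarrow0$ for all $s$, and $e\leftarrow(1+\max_s\|g_s\|_\infty)/(1-\lambda)$.
2. While $e\ge\epsilon/2$:
   - Set $\eta\leftarrow(1-\lambda)e/4$ and $F\leftarrow\mathcal TF$.
   - For each $s$, keep a smallest set of affine pieces whose maximum is at least $F_s-\eta$.
   - Round their values at 0 and 1 to multiples of a power of two in $(\eta/2,\eta]$, and let $F_s$ be their maximum.
   - Set $e\leftarrow(1+\lambda)e/2$.
3. Accept if $\min_p\,(F_{s_0}(p)-z(p))\ge-\epsilon/2$.

**Theorem 2.** *In discounted games, Algorithm 1 solves* ENGAGE *with tolerance $2^{-b}$ in time polynomial in $|G|$, $N$, $b$, and $1/(1-\lambda)$. In acyclic games with utilities in $[0,1]$ paid only at terminal positions, tolerance $\epsilon$ can be met in time polynomial in $|G|$ and $1/\epsilon$.*

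Theorem 1 also bounds the cost of an exact answer.

**Theorem 3.** ENGAGE *is in* PSPACE *for acyclic games and in* EXPSPACE *for discounted games.*

## 5 How hard it is to meet both thresholds

### 5.1 Computing on the trade-off curve

Our reductions use the exponentially many pieces of $H$ as memory cells. We rescale $[0,1]$ to $\Omega=[-W,W]$, where $W$ is a power of two, and write $\xi$ for the variable.

A *network* is a finite system of equations for continuous convex functions on $\Omega$, called *nodes*. Each node is one of the following:

- a rational affine function, called a *leaf*;
- a rational convex combination of nodes;
- the maximum of two nodes;
- the $\operatorname{vex}\min$ of two nodes.

A network with $n$ nodes is *damped* if it becomes acyclic after deleting, from each convex combination, terms of total weight at most $4^{-n}$.

**Lemma 2.** *An acyclic or damped network has a unique solution. Given the network, a node $F$, and a rational affine $z$, one can build in polynomial time an instance of* ENGAGE *with $\alpha<\beta$, utilities only at terminal positions, and margin $\kappa\min_\Omega(F-z)$. For an acyclic network, the game is acyclic and $\kappa=1$. For a damped one, $\lambda=1/2$ and $\kappa\ge1$.*

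Let $P_{\Delta,\phi}$ be the piecewise-linear interpolation of $\xi^2$ on the grid $\phi+\Delta\mathbb Z$. At a grid point $a$, its subgradients fill $[2a-\Delta,\,2a+\Delta]$. These polygons have small networks.

**Lemma 3.** *Let $1\le\Delta\le W$ be a power of two, $\phi\in\frac14\mathbb Z$, and $\ell$ a rational affine function. Then $P_{\Delta,\phi}+\ell$ has an acyclic network with $O(\log 2W)$ nodes and no $\operatorname{vex}\min$ node. Its leaves are bounded on $\Omega$ by $(2W)^{O(1)}+\max_\Omega|\ell|$.*

We store numbers as small vertical displacements of tangents of the parabola.

**Definition 2.** *A node $F$* carries *$h$ at $k$ if the line $\xi\mapsto 2k\xi-k^2+h$ supports $F$ at $k$. A pair $(F^+,F^-)$* holds *$h$ at $k$ if $F^+$ carries $h$ and $F^-$ carries $-h$ there.*

Suppose that $F$ and $F'$ carry $h$ and $h'$ at $k$. The two supporting lines are parallel. Hence a convex combination carries the same combination of $h$ and $h'$, the maximum carries $\max(h,h')$, and the $\operatorname{vex}\min$ carries $\min(h,h')$. These operations act on each cell separately.

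Cells communicate through another property of the human's operator:

> **(M)** If one line supports $F$ at $a$ and $F'$ at $a'$, then it supports $\operatorname{vex}\min(F,F')$ at $(a+a')/2$.

Indeed, the line is a minorant of $\operatorname{vex}\min(F,F')$, and this convex function meets it at $a$ and $a'$. Property (M) lets one small gadget move the contents of exponentially many cells at once.

**Lemma 4.** *Let $d$ be an integer such that $|d|\le W$ is a power of two. There is an acyclic network of $O(\log 2W)$ nodes, with one input $F$, that has the following property. If $F$ carries $h$ at $k\in d\mathbb Z$, with $|h|\le\frac12$ and $k+2d\in\Omega$, then the output carries $2^{-16}h$ at $k+d$.*

A *circuit* acts on partial functions on the integers of $\Omega$. Its gates are rational linear combinations, absolute values, and *shifts*. A shift moves the value at $k$ to $k+d$, for $d$ and $k$ as in Lemma 4. Circuits are positively homogeneous. They compute maxima and minima as $(h+h'\pm|h-h'|)/2$.

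**Lemma 5.** *Given a circuit and a pair of nodes for each input, one can add in polynomial time an acyclic network with a pair and a rational $\theta_g\in(0,1]$ for each gate $g$. If the input pairs hold values in $[-\frac12,\frac12]$, then the pair of $g$ holds $\theta_g$ times the value of $g$, wherever that value is defined. If the circuit has depth $D$ and the absolute coefficients of each linear gate sum to at most 2, then $\theta_g\ge2^{-16D}$.*

### 5.2 Acyclic games

To evaluate a quantified Boolean formula, we give one cell to each assignment and evaluate the clauses in all cells at once. Each quantifier is then eliminated with one shift.

**Theorem 4.** ENGAGE *is* PSPACE*-complete for acyclic games. Under ETH, there is $c>0$ such that no algorithm meets tolerance $\epsilon$ in time $\epsilon^{-c}\,\mathrm{poly}(|G|)$, even with utilities in $[0,1]$ paid only at terminal positions.*

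Here ETH is the assumption that, for some $c'>0$, satisfiability of 3-CNF formulas with $n$ variables cannot be decided in time $O(2^{c'n})$ [Impagliazzo and Paturi, 2001].

An accurate model of the human does not remove the difficulty. Suppose that every position of the human has two successors. Let $\mathcal X_r(\alpha,\beta)$ be defined as in Definition 1, but with $y$ restricted to play each move, at every history, with probability within $r$ of $1/2$. This region constrains move probabilities, whereas that of Bernasconi-de-Luca *et al.* [2021] constrains sequence probabilities.

**Theorem 5.** *Fix a rational $r\in(0,\frac12]$. For acyclic games, deciding whether $\mathcal X_r(\alpha,\beta)\ne\emptyset$ is* PSPACE*-hard. It is also* PSPACE*-hard to tell whether the agent's best expected utility over $\mathcal X_r(\alpha,\beta)$ is 0 or 1. This holds even if a member of the set is supplied and the agent's utility depends only on its own first move.*

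The last condition makes the result apply equally to optimistic, nominal, and worst-case objectives.

### 5.3 Discounted games

With cycles, a shift can feed its own input. Cell $k$ can then store the configuration of a machine after $k$ steps. Discounting shrinks the stored numbers from one cell to the next, but it loses no information.

**Theorem 6.** ENGAGE *is* EXPTIME*-hard for discounted games, already with $\lambda=1/2$. With tolerance $2^{-b}$ and $b$ written in binary, it is* EXPTIME*-complete as a promise problem.*

The upper bounds hold for arbitrary rewards $g_s$. In both reductions, the answer is the sign of $H_{s_0}(p)-z(p)$ at a known $p$. We therefore obtain the following.

**Corollary 1.** *Consider deciding whether a vector is achievable with two objectives, or whether the maximin value with one private bit is at least a given rational. Both problems are* PSPACE*-complete for acyclic games. For discounted games, both are* EXPTIME*-hard and in* EXPSPACE*.*

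## 6 Conclusions and future directions

In acyclic and discounted turn-based games with public moves, adjusting a difficulty level is enough to keep an arbitrary opponent's utility between two thresholds whenever this is possible at all. Deciding whether it is possible is much harder than solving the game. Unless P = PSPACE, a method that scales with the number of positions must accept some tolerance or use further structure.

The exact discounted problem remains between EXPTIME and EXPSPACE. Other open questions are the best exponent of $1/\epsilon$ in Theorem 4, and which natural games have short ladders, since Algorithm 1 is then efficient for moderate discount factors.

## A Proofs omitted from Section 4.1

**Proof of Lemma 1.** Let $a$ be the smallest point of $[p,1]$ at which $F=\min_tB_t$. It exists because equality holds at 1. The function $F$ is affine on $[p,a]$, so $R(F)=0$ if $a\ge q$.

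Otherwise, choose $B=B_t$ with $B(a)=F(a)$. Let $\ell_B$ and $\ell_F$ be the tangents at $p$.

- If $a=p$, then $B-F\ge0$ has an interior zero at $p$, so $\ell_B=\ell_F$.
- If $a>p$, then $\ell_B(p)\ge\ell_F(p)$ and $\ell_B(a)\le B(a)=\ell_F(a)$.

In both cases $\ell_B(q)\le\ell_F(q)$. Since $F(q)\le B(q)$, we get $R(F)\le R(B)$. ∎

**Proof of Theorem 1.** *Number of pieces.* Let $D\subseteq(0,1)$ be the dense set on which every $H_s$ is differentiable. For $p\in D$, choose $\pi_p\in\Pi$ attaining all the agent's maxima in (1) at $p$.

Suppose that $p<q$ are in $D$ and $\pi_p=\pi_q=\pi$. At a position of the agent, $H_s\ge g_s+\lambda H_{\pi(s)}$, with equality at $p$ and $q$. The derivatives at $p$ therefore agree, and $R(H_s)=\lambda R(H_{\pi(s)})$. At chance positions, $R$ is linear. At the human's positions, Lemma 1 applies. By (C), all $R(H_s)$ vanish, so every $H_s$ is affine on $[p,q]$.

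Let $I_\pi$ be the closed convex hull of $\{p\in D:\pi_p=\pi\}$. On $I_\pi$, every $H_s$ is affine and $\pi$ attains all the maxima. These finitely many closed intervals cover $[0,1]$, and so do the nondegenerate ones among them. Shrink a minimal subcover to consecutive intervals $I_1,\dots,I_N$, with distinct strategies $\pi_1,\dots,\pi_N$.

*Necessity.* Let $e_s:=\sup_{x,p}\,(v_s(x)(p)-H_s(p))^+$, which is finite. Write $x_t$ for the continuation of $x$ after the move to $t$.

At a position of the agent or of chance, $(v_s(x)-g_s)/\lambda$ is the average of the $v_t(x_t)$ under the move probabilities, because the human can respond separately after each move. At a position of the human, it is an affine function below every $v_t(x_t)$. It is then at most $\operatorname{vex}\min_tH_t+\max_te_t$. In all cases $e_s\le\lambda\max_te_t$, and (C) gives $v_s(x)\le H_s$.

*Sufficiency.* Let $z_s^k$ be the affine function that equals $H_s$ on $I_k$. Consecutive ones meet in $[0,1]$ and have nondecreasing slopes. Hence $z_s^k[1]$ and $-z_s^k[2]$ are nondecreasing in $k$, as claimed after the theorem.

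Every affine $z\le H_s$ lies below a convex combination of two consecutive $z_s^k$. To see this, raise $z$ until it touches $H_s$. If it touches at an interior point, it is a convex combination of the at most two pieces that meet there. If it touches at 0 or 1, it lies below $z_s^1$ or $z_s^N$, respectively.

By (1), $z_s^k=g_s$ at terminal positions, and elsewhere
$$
\frac{z_s^k-g_s}{\lambda}\ \begin{cases}
=z^k_{\pi_k(s)} & s\text{ of the agent},\\
=\sum_tP(s,t)\,z_t^k & s\text{ of chance},\\
\le H_t\ \text{ for all }t\in A(s) & s\text{ of the human}.
\end{cases}
$$
Draw the initial level from a combination that dominates $z$. When the human moves from $s$ to $t$ at level $k$, draw the new level from a combination of consecutive pieces of $H_t$ that dominates $(z_s^k-g_s)/\lambda$.

Now let $e_s\ge0$ be the supremum, over levels $k$, coordinates, and human strategies, of the amount by which the expected reward from $(s,k)$ falls short of $z_s^k$. The display gives $e_s\le\lambda\max_te_t$, so $e_s=0$ by (C). The ladder thus achieves $z$.

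The example attaining the bound is given in the proof of Lemma 3. ∎

## B Proofs omitted from Section 4.2

**Proof of Theorem 2.** We begin with a covering bound. Let $F$ be convex and piecewise linear on an interval, and suppose that $|F-\ell|\le e$ there for some affine $\ell$. Split the interval into at most $2\lceil 2e/\eta\rceil$ parts on which $F-\ell$ is monotone and varies by at most $\eta$. In each part, take the piece of $F$ adjacent to the end where $F-\ell$ is smallest. This piece minus $\ell$ never falls below that smallest value on the part, so the piece is within $\eta$ of $F$ there. Thus $2\lceil2e/\eta\rceil$ pieces suffice.

Algorithm 1 maintains $\|F-H\|_\infty\le e$, because one iteration leaves an error of at most $\lambda e+2\eta=(1+\lambda)e/2$. The final test is therefore correct, and it is reached after $O((b+|G|)/(1-\lambda))$ iterations.

Apply the covering bound on each of the $N$ intervals of Theorem 1, with $\ell=H_s$. It shows that at most $2N\lceil8/(1-\lambda)\rceil$ pieces are kept per position. Each piece is within $\eta$ of $F_s$ on an interval, so greedy interval covering finds a smallest set.

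Computing $\mathcal TF$ requires only upper envelopes, sums, and planar convex hulls. None of the operations in the case distinction of (1) increases the largest absolute slope, and rounding changes a slope by at most $2\eta$. The rounded coefficients therefore have polynomially many bits. This proves the first claim.

In an acyclic game, process each position once, in reverse topological order. Compress and round with $\eta=\epsilon/(8|S|)$. The total error is at most $\epsilon/4$, and all functions take values in $[-2,2]$. The covering bound with $\ell=0$ leaves $O(|S|/\epsilon)$ pieces per position. ∎

**Proof of Theorem 3.** *Acyclic games.* We may assume that every position has at most two successors. Represent $H_s$ by the list of its affine pieces. The *test points* of a list are 0, 1, and the points of $[0,1]$ where two listed lines cross.

Before adding $g_s$, candidate pieces at $s$ are obtained from the successors' lists as follows.

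- For the agent, take their union.
- For chance, take all pairwise weighted sums.
- For the human, consider the points of the two graphs above their test points. Take every nonvertical line through two of these points that lies below all of them.

Then keep one copy of each candidate that attains the maximum at two distinct test points of the candidate list. The result is exactly the list of pieces.

By Theorem 1, each resulting list has exponentially many entries at most. Every new coefficient is a fixed rational expression in boundedly many old coefficients and input numbers, so bit lengths are also at most exponential. Each step uses boundedly many nested loops over list indices, with boundedly many integer additions, multiplications, and comparisons in the body. It therefore runs in space logarithmic in the size of its input, which is polynomial in $|G|$.

Composing $|S|$ such steps, and recomputing intermediate bits on demand, takes polynomial space. Finally, check $z\le H_{s_0}$ at the test points.

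*Discounted games.* Introduce real variables for points $0=p_0<\dots<p_{|\Pi|}=1$, and for the values at these points of functions $F_s$ that are affine between them. Require the following.

1. Each $F_s$ is convex, and the terminal and chance equations in (1) hold at all grid points.
2. For each position of the agent and each grid interval, the equation in (1) holds at both ends, with one successor attaining the maximum at both.
3. For each position $s$ of the human, $w_s:=(F_s-g_s)/\lambda$ satisfies $w_s\le\min_tF_t$ at all grid points. Equality holds at 0, at 1, and wherever the slope of $w_s$ changes.
4. $z\le F_{s_0}$ at all grid points.

By conditions 1 and 3, $w_s$ is a convex minorant of $\min_tF_t$ that is affine between consecutive grid points of contact. Hence $w_s=\operatorname{vex}\min_tF_t$. Conditions 1–3 thus force $F=\mathcal TF$, that is, $F=H$. Conversely, $H$ satisfies them on a refinement of the partition in Theorem 1.

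ENGAGE is therefore equivalent to an existential sentence over the reals of exponential length. Such sentences are decidable in space polynomial in their length [Canny, 1988]. ∎

## C Proofs omitted from Section 5

**Proof of Lemma 2.** All network operations commute with affine changes of the variable, with adding a common affine function, and with positive scaling. Map $\Omega$ onto $[0,1]$. Subtract from every node and from $z$ a constant large enough to make $z$ and all leaves negative.

For an acyclic network, turn maxima, convex combinations, and $\operatorname{vex}\min$ nodes into positions of the agent, chance, and the human, respectively.

For a damped network, number the nodes $1,\dots,n$ so that every undeleted term refers to a higher number. Multiply node $k$ by $4^k$, scale $z$ like $F$, and set $\lambda=1/2$. Build positions as follows.

- A convex combination at node $k$ with weights $w_l$ becomes a chance position that moves to $l$ with probability $2w_l4^{k-l}$. The undeleted terms contribute at most $1/2$ in total, and so do the deleted ones.
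- A maximum or $\operatorname{vex}\min$ at node $k$ becomes a position of the agent or the human. The move toward $l$ passes through a new chance position that continues to $l$ with probability $4^{k-l+1}\le1$.

All remaining probability goes to a terminal position of utility 0.

In both cases, replace a leaf $g$ by a choice of the human between terminal utilities $g[1]/\lambda<0$ and $-g[2]/\lambda>0$. By (1), this position has value function $g$.

Equation (1) for the resulting game is exactly the transformed network, which therefore has a unique solution. Start the game at $F$, and take $(\alpha,\beta)=(z[1],-z[2])$ for the transformed $z$. ∎

**Proof of Lemma 3.** Let $E=P_{2\Delta,\phi}$ and $E'=P_{2\Delta,\phi+\Delta}$. If $t\in[0,\Delta]$ is the distance from $\xi$ to $\phi+2\Delta\mathbb Z$, then
$$E(\xi)=\xi^2+\Delta^2-(\Delta-t)^2,\qquad E'(\xi)=\xi^2+\Delta^2-t^2 .$$
Consequently,
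$$\tfrac12(E+E')=P_{\Delta,\phi}+\tfrac12\Delta^2,\qquad \max(E,E')=P_{\Delta,\phi+\Delta/2}+\tfrac34\Delta^2 .$$
Thus, for any $c>0$, the nodes $2cE$ and $2cE'$ yield $cP_{\Delta,\phi}$ and $cP_{\Delta,\phi+\Delta/2}$. Take their average and their maximum, and then average each result with a suitable constant.

Start at spacing $2W$, where each polygon has at most one kink inside $\Omega$ and is a maximum of at most two leaves. Use the initial factor $2W/\Delta$, and halve the spacing until it equals $\Delta$. Finally, add $\ell$ to all leaves.

For the example in Theorem 1, take $W=2^{m-1}$ and $\phi=W$. Then $P_{2W,\phi}$ is affine on $\Omega$. Building $P_{1,0}$ uses one maximum at each spacing $2^m,\dots,2$, and none at spacing 1. The game of Lemma 2 has $m$ binary positions of the agent, and its value function has $2^m$ pieces. ∎

**Proof of Lemma 4.** Put $\delta=d/4$ and $Q_c=P_{|d|,\,c\delta}$. We apply four stages, $c=0,1,2,3$. Stage $c$ maps its input $F$ to $F^{\rm new}$ by
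$$B=\tfrac14F+\tfrac34Q_c,\qquad V=\operatorname{vex}\min(B,Q_{c+2}),\qquad F^{\rm new}=\tfrac12V+\tfrac12\,(Q_{c+1}-\delta^2).$$
Suppose that $F$ carries $h$ at $a=k+c\delta$, with $|h|\le\frac12$. We show that $F^{\rm new}$ carries $h/16$ at $a+\delta$, which proves the lemma. All points used lie between $k$ and $k+2d$.

Let $L$ be the line through $(a,\ a^2+h/4)$ and $(a+2\delta,\ (a+2\delta)^2)$. Its slope is $2(a+\delta)-\sigma$, where $\sigma=h/(8\delta)$. Since $|\delta|\ge1/4$, we have $|\sigma|\le|\delta|$.

At $a$, the function $B$ has value $a^2+h/4$, and every number within $3|\delta|$ of $2a$ is a subgradient. So $L$ supports $B$ at $a$. At $a+2\delta$, every number within $4|\delta|$ of $2(a+2\delta)$ is a subgradient of $Q_{c+2}$. So $L$ supports $Q_{c+2}$ there.

By (M), $L$ supports $V$ at $a+\delta$, where its value is $(a+\delta)^2+\delta^2+h/8$. At the same point, $Q_{c+1}-\delta^2$ has value $(a+\delta)^2-\delta^2$ and subgradient $2(a+\delta)+\sigma$. Averaging the two supporting lines gives value $(a+\delta)^2+h/16$ and slope $2(a+\delta)$. ∎

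**Proof of Lemma 5.** Give the inputs the factor $\theta=1$. Note that $P_{1,0}$ carries 0 at every integer, and that swapping a pair negates its value.

For a linear gate $\sum_ac_ah_a$, set $\theta_g=\min_a\theta_a/\max(1,\sum_a|c_a|)$. The weights $|c_a|\theta_g/\theta_a$ sum to at most 1. Combine the input pairs with these weights, swapping those with $c_a<0$, and put the remaining weight on $P_{1,0}$.

For an absolute value, use the pair $\big(\max(F^+,F^-),\ \operatorname{vex}\min(F^+,F^-)\big)$ and keep the factor. For a shift, apply Lemma 4 to both nodes and multiply the factor by $2^{-16}$.

No operation increases the largest absolute value held, so the hypothesis of Lemma 4 is always met. Under the condition on the coefficients, each gate loses a factor of at most $2^{16}$. ∎

**Proof of Theorem 4.** Membership is in Theorem 3. For hardness, take a quantified Boolean formula with $n$ variables and a CNF matrix $\psi$. Set $W=2^n$. For integers $0\le k<2^n$, define
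$$t_1(k)=k-\frac{2^n-1}{2},\qquad t_{l+1}(k)=|t_l(k)|-2^{n-1-l}\quad(1\le l<n).$$
By induction, on each aligned block of $2^{n-l+1}$ consecutive integers, $t_l$ equals $\pm(k-\text{center of the block})$. Its sign is thus constant on each half of the block and differs between the halves. Also $|t_l|\ge1/2$. Let $k$ represent the assignment in which variable $l$ is true exactly when $t_l(k)>0$.

Represent the two literals of variable $l$ by $\pm t_l$. Let $f_n$ be the minimum over the clauses of the maximum over their literals. For $l=n,\dots,1$ and multiples $k$ of $2^{n-l+1}$ in $[0,2^n)$, let $f_{l-1}(k)$ be the maximum of $f_l(k)$ and $f_l(k+2^{n-l})$ if variable $l$ is existential, and their minimum otherwise. This uses a shift with $d=-2^{n-l}$.

The two halves of a block agree on the first $l-1$ variables and differ on variable $l$. Hence $f_0(0)\ge1/2$ if the formula is true, and $f_0(0)\le-1/2$ otherwise.

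With balanced trees for $f_n$, the circuit has depth $O(n+\log|\psi|)$, and the absolute coefficients of each linear gate sum to at most 2. Its inputs are $t_1$ and the constants $2^{n-1-l}$. Multiply them all by $2^{-n}$. Each resulting input $\ell$ has absolute slope at most 1 and values in $[-\frac12,\frac12]$ on the integers used. So the pair $P_{1,0}\pm\ell$ holds it.

Lemmas 3 and 5 give a node $F$ that carries at 0 a number $h$ with the sign of $f_0(0)$, where $|h|\ge2^{-O(n)}|\psi|^{-O(1)}$. Carrying $h$ at 0 means that $\min_\Omega F=h$. Lemma 2 with $z=0$ produces an acyclic instance with margin $h$, which proves PSPACE-hardness.

For the second claim, start from a 3-CNF formula with $O(n^3)$ clauses and quantify all variables existentially. The terminal utilities have size $2^{O(n)}$. After an affine normalization to $[0,1]$, the absolute margin still exceeds $2^{-Cn}$ for an absolute constant $C$. An algorithm as in the statement would decide satisfiability in time $2^{cCn}\,\mathrm{poly}(n)$. For small $c$ this contradicts ETH. ∎

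**Proof of Theorem 5.** Take the infimum in the definition of $v_s(x)$ over the restricted human strategies, and set $H_s:=\sup_xv_s(x)$. The achievable set is downward closed. It is closed by compactness, and convex because strategies can be mixed. By separation, every affine minorant of $H_s$ is achievable.

The terminal, agent, and chance equations in (1) are unchanged. At a position of the human with no reward, continuation guarantees $v$ and $v'$ yield
$$\min_{|w-1/2|\le r}\big(w\,v[a]+(1-w)\,v'[a]\big)\quad\text{in coordinate }a.\tag{2}$$
We repeat the construction of Theorem 4 with a power of two $W\ge2^n/r$, and with (2) in place of $\operatorname{vex}\min$. That operator was used in only two places.

*Absolute values.* Suppose that the successors carry $h$ and $-h$ at $k$. By (2), the line $2k\xi-k^2-2r|h|$ is achievable. No guarantee is higher at $k$, since the human can put weight $\frac12+r$ on the lower successor in both coordinates. So the position carries $-2r|h|$. Average the other node of the pair with $P_{1,0}$ so that it carries $2r|h|$, and multiply $\theta_g$ by $2r$.

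*Property (M).* The points at which (M) is used lie in $[-rW,rW]$. They correspond to $q,q'\in[\frac{1-r}2,\frac{1+r}2]$, with midpoint $p$. The common supporting line is achievable from both successors, and hence from the position. For the reverse inequality, use
$$w_1=\frac{q}{2p},\qquad w_2=\frac{1-q}{2(1-p)}$$
in the two coordinates of (2). Both are within $r$ of $1/2$, since $|q-p|\le r/2$ and $p,1-p\ge1/4$. They bound the guarantee at $p$ by $\frac12v(q)+\frac12v'(q')$, which is at most the value of the line at $p$. So (M) holds at these points.

It remains to convert leaves into utilities. Translate the leaves and $z$ as in Lemma 2. Replace a leaf $g$ by a choice of the human between the terminal utilities
$$\frac{g[1]-g[2]}2\ \pm\ \frac{g[1]+g[2]}{4r}.$$
The human's expected utility there ranges over exactly $[g[1],-g[2]]$. This proves the first claim.

For the second, add a first move at which the agent either enters this game and earns 1, or goes to a leaf equal to $z=(\alpha,-\beta)$ and earns 0. Staying out meets both thresholds. Entering with probability $\rho$, with continuation guarantee $v$, gives the guarantee $(1-\rho)z+\rho v$. This is at least $z$ only if $\rho=0$ or $v\ge z$. The optimum is therefore 1 if the formula is true, and 0 otherwise. ∎

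**Proof of Theorem 6.** The version with tolerance is in EXPTIME by Theorem 2, because $N$, $b$, and $1/(1-\lambda)$ are at most exponential in the input length. We prove hardness in three steps.

*A circuit for one machine step.* Every language in EXPTIME is decided by a deterministic machine with two bit stacks within $K=2^{\mathrm{poly}(n)}$ steps on inputs of length $n$. We take $K\ge2$ to be a power of two. Each stack has infinitely many zeros below its contents. An instruction either pushes a bit, or pops a bit and branches on it. The accepting and rejecting states are absorbing.

Encode a stack $a_1a_2\dots$ by $c=\sum_{m\ge1}2a_m3^{-m}$. Its top bit is $a_1=\min\{1,\max\{0,3c-1\}\}$. Popping gives $3c-2a_1$, and pushing $a$ gives $(c+2a)/3$. A configuration is a vector with entries in $[0,1]$: the two stack codes, and indicators $e_q$ of the control states.

For each state $q$, every entry of the configuration that instruction $q$ would produce lies in $[0,1]$. It is a linear function of the codes, the top bits, and the constant 1. Take its minimum with $e_q$, and sum over $q$. Write the constant 1 as $\sum_qe_q$ throughout. This gives a circuit $\Phi$ without shifts such that the successive configurations satisfy $\mathbf c^{k+1}=\Phi(\mathbf c^k)$. The initial vector $\mathbf c^0$ has polynomial bit length.

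*Setting the first cell.* For $|h|\le\frac12$, define
$$O_h(E):=\max\big\{h,\ \operatorname{vex}\min(E,\ h+2W|\xi|)\big\}.$$
For every $E$, this function is at least $h$ everywhere and equals $h$ at 0. So it carries $h$ at 0.

Now suppose that $E$ carries $h'\in[-\frac12,\frac12]$ at an integer $1\le k\le W$. The line $2k\xi-k^2+h'$ lies below $h+2W|\xi|$, because $h'-k^2\le h$. Its value at $k$ is $k^2+h'\ge h$. Hence $O_h(E)$ also carries $h'$ at $k$. On a pair, we apply $O_h$ to the first node and $O_{-h}$ to the second.

*Closing the loop.* Set $W=2K$, and let $\mathbf F$ consist of one pair for each entry of a configuration. Define $\mathbf F$ to be the result of applying the following operations to $\mathbf F$ itself.

1. Apply $\Phi$ by Lemma 5. Average the outputs with $P_{1,0}$ so that they share one factor $\theta$.
2. Shift every node by $d=1$, using Lemma 4.
3. Replace every node $E$ by $\gamma E+(1-\gamma)P_{1,0}$.
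4. Apply $O_h$ to each pair, where $h$ is the corresponding entry of $\frac12\mathbf c^0$.

Add a root node $F$ that averages the first node of the accepting indicator's pair and the second node of the rejecting indicator's pair.

The number $n'$ of nodes is polynomial in $n$ and does not depend on $\gamma$. Every cycle uses a term of weight $\gamma$, so $\gamma=4^{-n'}$ makes the network damped.

Put $\mu=2^{-16}\theta\gamma$. We claim that in the solution of the network, $\mathbf F$ holds $\frac12\mu^k\mathbf c^k$ at $k$, for $0\le k\le K$. For $k=0$ this follows from operation 4. Assume it for some $k<K$. By homogeneity, the output of operation 1 holds $\frac12\theta\mu^k\mathbf c^{k+1}$ at $k$. After operations 2 and 3, the pairs hold $\frac12\mu^{k+1}\mathbf c^{k+1}$ at $k+1$. Operation 4 preserves this, which proves the claim.

The root therefore carries $\mu^K/4$ at $K$ if the machine accepts, and $-\mu^K/4$ if it rejects. Apply Lemma 2 with $z(\xi)=2K\xi-K^2$. The resulting game has $\lambda=1/2$. Its margin is positive in the first case and at most $-\mu^K/4$ in the second.

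This proves hardness of the exact problem. The two cases are also separated at tolerance $2^{-b}$ for $b=K\lceil\log_2(1/\mu)\rceil+3$, and this $b$ has polynomially many binary digits. ∎
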